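# Optimal representative time series for inter-regional correlation in functional magnetic resonance imaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional connectivity is usually estimated by reducing each brain region to one representative time series and correlating these series. Achard et al. showed, in a spatial model of fMRI data, that the regional average inflates correlations between large regions. We ask whether a better representative, possibly nonlinear, could remove this bias.

We consider every rule that is nondecreasing in the voxel values and commutes with a common shift. In the Gaussian model with polynomially decaying residual correlations, all such rules that treat voxels symmetrically have the same large-region limit as the average. We also find the best possible correction. In a region of $N$ voxels, of any shape, the largest fraction of the non-shared variance that a symmetric rule can retain is asymptotic to $\pi^2/(12\log N)$. The peak voxel attains it.

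Rules that use voxel positions obey a logarithmic bound in the number of voxels they effectively use. For convex rules, we prove a logarithmic bound under positivity of the intra-correlations alone.

## 1. Introduction

In functional magnetic resonance imaging (fMRI), a connectome is built from one time series per region, although a region may contain thousands of voxels. Achard et al. (2020) analysed the standard estimator, the correlation of averages (CA), in a model with constant correlation between regions and spatially varying correlation within them. Averaging preserves the covariance between two regions but reduces their variances, so correlations are inflated. They proposed local averages (ℓCA) as a remedy, and Lbath et al. (2023) later used averages over data-driven clusters.

Achard et al. mention that other representatives are in use, such as the regional median (Braun et al., 2012), and set them aside. This leaves a natural question. **Is the bias caused by averaging, or is it shared by every reasonable summary of a region? If it is shared, which summary is least affected?** In their model this becomes a problem of *maximising* a variance over a large class of nonlinear statistics. Three lines of earlier work bear on it.

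*Order statistics* have been studied one at a time. The maximum of a weakly dependent Gaussian sequence has a Gumbel limit (Berman, 1964), and Boucheron and Thomas (2012) bound the variance of each order statistic of an independent sample. Uniform bounds for the empirical distribution function are available under general Gaussian dependence (Hou, 2019), but they do not control the extremes.

*Superconcentration* gives variance bounds of order $1/\log N$. For independent coordinates with equal influences, this order follows from the Gaussian form of the inequality of Talagrand (1994). Chatterjee (2014) and Tanguy (2015) treat maxima of dependent fields under covering or decay conditions. These bounds do not identify the best constant or an optimal statistic.

Finally, *threshold inequalities* describe how quickly the probability of a monotone event can change (Bollobás and Thomason, 1987; Rossignol, 2006). We use the tensorisation method for uniform enlargements found in Bobkov (1997).

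In this paper, we first compute the limit of the correlation between arbitrary representatives. We then solve the extremal problem asymptotically for symmetric rules, with the exact constant. To our knowledge this is new even for independent voxels. We finish with rules that use voxel positions and with nonstationary regions. Proofs are in the appendices.

## 2. Materials and Methods

### 2.1. Definition of the spatial model

Regions are finite sets $\mathcal R_j\subset\mathbb Z^d$ with $N_j$ voxels, and $|\cdot|$ is the uniform norm. Following Achard et al., we observe
$$Y_i(t)=X_i(t)+\varepsilon_i(t)+e(t),\qquad t=1,\dots,T.$$
The signal $X$, local noise $\varepsilon$ and global noise $e$ are centred, mutually independent, and independent and identically distributed in time. Dropping the time index,
$$
\operatorname{Cov}(Y_i,Y_{i'})=
\begin{cases}
\sigma_j^2\rho_{i-i'}+\sigma_\varepsilon^2\eta_{i-i'}+\sigma_e^2,& i,i'\in\mathcal R_j,\\
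\sigma_j\sigma_{j'}r_{jj'}+\sigma_e^2,& i\in\mathcal R_j,\ i'\in\mathcal R_{j'},\ j\ne j'.
\end{cases}
$$
The inter-correlation $r_{jj'}$ is the target. We take $\rho$ and $\eta$ to be fixed correlation functions on $\mathbb Z^d$, with $\eta$ finitely supported. Isotropy is allowed but not needed.

We add two assumptions. The variables are jointly Gaussian, and
$$|\rho_h-\rho_\infty|=O(|h|^{-\alpha})\quad\text{for some }\alpha>0,\ \rho_\infty\in[0,1). \tag{1}$$
Both hold in the one-dimensional simulations of Achard et al., where $\rho_\infty=0.6$. Condition (1) allows long-range dependence.

The variance of a voxel splits into a part shared by its whole region and a remainder:
$$\omega_j^2=\sigma_j^2\rho_\infty+\sigma_e^2,\qquad \tau_j^2=\sigma_j^2(1-\rho_\infty)+\sigma_\varepsilon^2.$$
The *residual field* $Z$ of region $j$ is the centred, unit-variance Gaussian field with correlation
$$\kappa_h=\{\sigma_j^2(\rho_h-\rho_\infty)+\sigma_\varepsilon^2\eta_h\}/\tau_j^2.$$
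The covariance matrices of $Y$ and $Z$ are assumed nonsingular.

### 2.2. Representatives: notation and properties

A *representative* of a region $\mathcal R$ is a map $M:\mathbb R^{\mathcal R}\to\mathbb R$ that is nondecreasing in each coordinate and satisfies
$$M(y+a\mathbf 1)=M(y)+a\qquad(a\in\mathbb R).$$
These two properties imply
$$|M(y)-M(y')|\le\max_i|y_i-y_i'|. \tag{2}$$
Almost everywhere, the partial derivatives $\partial_iM$ are nonnegative and sum to one.

We call $M$ *symmetric* if it is invariant under permutations of the voxels. Examples are the average, the median, all quantiles, trimmed and Winsorised means, the Hodges–Lehmann estimator, and the *peak voxel* $\max_i y_i$. A representative may depend on the region and on the true parameters.

The *retained fraction* of $M$ is
$$v(M)=\operatorname{Var}M(Z_{\mathcal R}).$$
It equals $1$ for a single voxel and $N^{-2}\sum_{i,i'}\kappa_{i-i'}$ for the average of $N$ voxels.

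### 2.3. Correlation of representatives (method CR)

Given representatives $M_j$ and $M_{j'}$, let $\widehat r^{\,\rm CR}_{jj'}$ be the sample correlation of the series $M_j(Y_{\mathcal R_j}(t))$ and $M_{j'}(Y_{\mathcal R_{j'}}(t))$. Let $v_j$ be the retained fraction of the rescaled representative $y\mapsto M_j(\tau_jy)/\tau_j$. This rescaling preserves symmetry and convexity.

**Proposition 1.** *As $T\to\infty$, $\widehat r^{\,\rm CR}_{jj'}$ converges almost surely to*
$$r^{\rm CR}_{jj'}=\frac{\sigma_j\sigma_{j'}r_{jj'}+\sigma_e^2}{\sqrt{(\omega_j^2+\tau_j^2v_j)(\omega_{j'}^2+\tau_{j'}^2v_{j'})}}. \tag{3}$$

The choice of representative therefore acts only through $v_j$. Regional averages give the limit $r^{\rm CA}_{jj'}$ of CA, and averages over one fixed neighbourhood give the limit of ℓCA. Without global noise, restoring the signal variance $\sigma_j^2$ requires $v_j=\sigma_j^2(1-\rho_\infty)/\tau_j^2$. This is a positive number that does not depend on region size.

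## 3. Results

### 3.1. Symmetric representatives

**Theorem 1.** *As $N\to\infty$, uniformly over regions with $N$ voxels,*
$$\sup_{M\ \mathrm{symmetric}}v(M)\ \sim\ v(\max)\ \sim\ \frac{\pi^2}{12\log N}.$$
*If a symmetric representative ignores the $K_N$ largest and $K_N$ smallest values, where $K_N\to\infty$, then $v(M)=o(1/\log N)$.*

The main difficulty is that a rule can use both ends of the sample. It might try to combine the long upper tail of the maximum with the long lower tail of the minimum. Appendix B shows that this cannot increase the variance.

Substituting Theorem 1 into (3) answers our question.

**Corollary 1.** *Let $N_j,N_{j'}\to\infty$, with $\omega_j,\omega_{j'}>0$. Then $r^{\rm CR}_{jj'}-r^{\rm CA}_{jj'}\to0$ uniformly over symmetric representatives. If moreover $\sigma_e=0$ and $r_{jj'}\ne0$, the smallest inflation that they can achieve is*
$$\inf\frac{r^{\rm CR}_{jj'}}{r_{jj'}}=\frac1{\rho_\infty}\left[1-\frac{\pi^2+o(1)}{24\rho_\infty}\left(\frac{\tau_j^2}{\sigma_j^2\log N_j}+\frac{\tau_{j'}^2}{\sigma_{j'}^2\log N_{j'}}\right)\right].$$
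*Peak voxels attain this expansion.*

### 3.2. Representatives that use voxel positions

For any representative, define the mean voxel weights and the effective number of voxels by
$$w_i=\mathrm E[\partial_iM(Z_{\mathcal R})],\qquad n(M)=\Big(\sum_iw_i^2\Big)^{-1}.$$

**Theorem 2.** *Uniformly over regions and representatives, as $n(M)\to\infty$,*
$$v(M)\le\frac{1+o(1)}{\log n(M)}.$$

The proof adapts Chatterjee's covering argument for maxima, with Borell's inequality in place of hypercontractivity.

### 3.3. Convex representatives under positivity alone

Achard et al. assume positive intra-correlations and caution that stationarity may be unrealistic. For convex rules, such as the peak voxel or the average of the $k$ largest values, positivity is enough.

**Theorem 3.** *Let $Z$ be any nonsingular centred Gaussian vector with unit variances and correlations $\kappa_{ii'}\ge0$. Let $M$ be a convex representative with mean weights $w_i$, and put $\bar\kappa_w=\sum_{i,i'}w_iw_{i'}\kappa_{ii'}$. Then*
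$$\bar\kappa_w\le v(M)\le\frac{\pi}{\log(1/\bar\kappa_w)}.$$

Here $\bar\kappa_w$ is the variance of the weighted average $\sum_iw_iZ_i$. A convex representative thus loses almost all its variance exactly when this weighted average does. No stationarity, decay or covering condition is needed.

### 3.4. Summary of representatives

| Representative | Retained fraction |
|---|---|
| Regional average (CA) | $O(N^{-c})$ for some $c>0$ |
| Median, trimmed means | $o(1/\log N)$ |
| Best symmetric rule; peak voxel | $\sim\pi^2/(12\log N)$ |
| Any rule with $n$ effective voxels | $\le(1+o(1))/\log n$ |
| Average over a fixed neighbourhood (ℓCA) | positive, independent of $N$ |

*Table 1. Retained fractions under the model of Section 2.1.*

## 4. Discussion

### 4.1. The bias is not specific to averaging

No symmetric representative avoids the large-region bias, even if it is designed with knowledge of the parameters. At $N=1000$, the leading term in Theorem 1 is about $0.12$. With $\rho_\infty=0.6$ and no noise, this term lowers the inflation factor only from $1.67$ to $1.54$. Rules made robust by trimming give up even this gain, to first order.

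### 4.2. Avoiding the bias requires concentrated weights or a non-monotone rule

By Theorem 2, a representative whose retained fraction stays away from zero has bounded $n(M)$. Some voxel must then carry a fixed share of the weight, however large the region is. This supports the use of fixed neighbourhoods in ℓCA, which recovers the use of the whole region by averaging correlations afterwards.

Monotonicity cannot be dropped. The symmetric rule
$$\bar y+\frac{\sqrt{12\log N}}{\pi}\,\big(\max_iy_i-\bar y\big)$$
commutes with shifts, and its retained fraction tends to $1$ by Theorem 1. The proof of (3) still applies, so this rule is asymptotically unbiased in the noise-free model. However, its value decreases when a non-maximal voxel increases.

### 4.3. Limitations

First, the results concern Gaussian data and limits as $T\to\infty$. The peak voxel is sensitive to artefacts, and its optimality here is a benchmark rather than a recommendation.

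Second, Theorems 1 and 2 are asymptotic. We do not claim that the maximum is optimal at each finite $N$. Without symmetry, we only locate the best constant in Theorem 2 between $\pi^2/12$ and $1$.

Third, our representatives act at each time point separately. Weights learned from the whole recording, as for eigenvariates, are not directly covered.

## Appendix A. Limit of the CR estimator

The function $\rho-\rho_\infty$ is positive semidefinite. To see this, evaluate the quadratic form of $\rho$ at a finitely supported vector minus its translate, and send the translation to infinity. Hence $Z$ exists. Moreover, $Y_{\mathcal R_j}$ has the law of $\omega_jU\mathbf 1+\tau_jZ_{\mathcal R_j}$, where $U$ is an independent standard Gaussian variable. It follows that
$$\operatorname{Var}M_j(Y_{\mathcal R_j})=\omega_j^2+\tau_j^2v_j.$$

Let $\bar Y_j$ be the regional average, and write
$$M_j(Y_{\mathcal R_j})=\bar Y_j+M_j(Y_{\mathcal R_j}-\bar Y_j\mathbf 1).$$
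Since the inter-regional covariance is constant, $Y_{\mathcal R_j}-\bar Y_j\mathbf 1$ is uncorrelated with $Y_{\mathcal R_{j'}}$, hence independent of it. Applying this to each region in turn gives
$$\operatorname{Cov}\big(M_j(Y_{\mathcal R_j}),M_{j'}(Y_{\mathcal R_{j'}})\big)=\operatorname{Cov}(\bar Y_j,\bar Y_{j'})=\sigma_j\sigma_{j'}r_{jj'}+\sigma_e^2.$$
The strong law of large numbers proves Proposition 1. ∎

## Appendix B. An extremal property of the Gumbel law

Let $G(u)=-\log\log(1/u)$ be the quantile function of the Gumbel law, whose variance is $\pi^2/6$. For $s>0$, put $\lambda=e^s$ and
$$\psi_s(u)=\min\{u^{1/\lambda},\,1-(1-u)^\lambda\},\qquad 0\le u\le1.$$
This function is increasing and concave, and it fixes $0$ and $1$. For $0<u\le u'<1$, direct calculation gives
$$\psi_s(u)\ge u'\iff s\ge D(u,u'):=\max\{G(u')-G(u),\ G(1-u)-G(1-u')\}. \tag{B.1}$$
Let $\mu_+$ be the standard exponential law and $\mu_-$ its reflection.

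**Proposition B.1.** *Let $\xi_1,\dots,\xi_N$ be independent with law $\mu=(1-2\theta)\delta_0+\theta\mu_++\theta\mu_-$, where $(1+e^s)\theta\le1$. For every representative $H$ and every $x$,*
$$\mathrm P(H(\xi)\le x+s)\ge\psi_s\big(\mathrm P(H(\xi)\le x)\big).$$

*Proof.* Write $\psi=\psi_s$.

*Step 1: supporting lines.* We claim that at each $u\in[0,1]$, $\psi$ has a supporting line whose slope $\beta$ satisfies
$$
\beta(y-u)\le
\begin{cases}
\lambda^{-1}\{\psi(y)-\psi(u)\},&y\le u,\\
\lambda\{\psi(y)-\psi(u)\},&y\ge u.
\end{cases}\tag{B.2}
$$
At $u=0$ take $\beta=\lambda$, and at $u=1$ take $\beta=1/\lambda$. In these cases (B.2) follows from $\psi(y)\ge y$.

For $0<u<1$, put $u'=\psi(u)$. We have $G'(y)=1/\{y\log(1/y)\}\ge1/(1-y)$. By (B.1),
$$2s\ge\int_u^{u'}\{G'(y)+G'(1-y)\}\,dy\ge\log\frac{u'(1-u)}{u(1-u')}.$$
Equivalently,
$$\frac{u'}{\lambda u}\le\frac{\lambda(1-u')}{1-u}.$$
Let $\beta$ be the derivative at $u$ of a branch attaining the minimum in $\psi$. It is a supporting slope, and it equals one of the two sides of the last inequality. So it lies between them. Concavity now gives
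$$\psi(u)-\psi(y)\le\frac{u'}u(u-y)\le\lambda\beta(u-y)\qquad(y\le u),$$
$$\psi(y)-\psi(u)\ge\frac{1-u'}{1-u}(y-u)\ge\frac\beta\lambda(y-u)\qquad(y\ge u).$$
This proves (B.2).

*Step 2: one coordinate.* Let $f:\mathbb R\to[0,1]$ be nonincreasing, and take $u=f(0)$. Then $f\le u$ on the support of $\mu_+$ and $f\ge u$ on that of $\mu_-$. The supporting line and (B.2) yield
$$\psi\Big(\int f\,d\mu\Big)\le\psi(u)+\beta\theta\int(f-u)\,d(\mu_++\mu_-)\le\int\psi(f)\,d\mu',$$
where
$$\mu'=(1-\theta/\lambda-\lambda\theta)\delta_0+(\theta/\lambda)\mu_++\lambda\theta\mu_-.$$
The variable $\xi_1-s$ is stochastically smaller than $\mu'$. Indeed, the two distribution functions agree outside $[-s,0)$. On that interval, the first is at least $1-\theta$ and the second is at most $\lambda\theta\le1-\theta$. Therefore
$$\psi(\mathrm Ef(\xi_1))\le\mathrm E\,\psi(f(\xi_1-s)).$$

*Step 3: tensorisation.* Partial expectations of a coordinatewise nonincreasing function are nonincreasing. Applying Step 2 to one coordinate at a time gives
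$$\psi(\mathrm Ef(\xi))\le\mathrm E\,\psi(f(\xi-s\mathbf 1))$$
for every Borel nonincreasing $f:\mathbb R^N\to[0,1]$. Take $f=\mathbf 1_{\{H\le x\}}$. ∎

**Proposition B.2.** *Suppose that the distribution function $F$ of $V$ satisfies $F(x+s)\ge\psi_s(F(x))$ for all $x\in\mathbb R$ and $s>0$. Then $\operatorname{Var}V\le\pi^2/6$.*

*Proof.* Let $Q$ be the quantile function of $V$. Since $F(Q(u))\ge u$, (B.1) gives
$$Q(u')-Q(u)\le D(u,u')\qquad(u<u'). \tag{B.3}$$
In particular, $V$ is square integrable. For $0<u<u'<1/2$, define the three gaps
$$a=Q(u')-Q(u),\quad b=Q(1-u')-Q(u'),\quad c=Q(1-u)-Q(1-u').$$
Folding the identity $\operatorname{Var}V=\iint_{u<u'}\{Q(u')-Q(u)\}^2$ about $1/2$ gives
$$
\begin{aligned}
\operatorname{Var}V&=\iint_{0<u<u'<1/2}\{a^2+(a+b)^2+(b+c)^2+c^2\}\,du\,du'\\
&=2\iint_{0<u<u'<1/2}\{a^2+c^2+b(a+b+c)\}\,du\,du'.
\end{aligned}
$$
Let $a_0,b_0,c_0$ be the corresponding gaps of $G$, and let $\ell=a_0+b_0+c_0$. It suffices to bound the last integrand by $a_0^2+c_0^2+b_0\ell$.

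By (B.3),
$$a,c\le\max(a_0,c_0),\qquad b\le b_0,\qquad a+b+c\le\ell.$$
Everything is symmetric in $a_0$ and $c_0$, so assume $a_0\le c_0$. Put $\Delta=b_0-b\ge0$ and $a_1=\min(a_0+\Delta,c_0)$. Then $a,c\le c_0$ and $a+c\le c_0+a_1$. By convexity of the square,
$$a^2+c^2\le c_0^2+a_1^2\le c_0^2+a_0^2+\Delta(a_0+c_0)\le c_0^2+a_0^2+\Delta\ell.$$
Adding $b(a+b+c)\le(b_0-\Delta)\ell$ gives the required bound. ∎

## Appendix C. Order statistics of the residual field

Let $\mathcal R$ be any region with $N$ voxels, with $N$ large, and let $Z_{(1)}\ge\dots\ge Z_{(N)}$ be the ordered values. Write $\bar\Phi$ for the standard Gaussian tail function, and set
$$z=\sqrt{2\log N},\qquad q_k=\bar\Phi^{-1}\Big(\frac k{N+1}\Big),\qquad W_K=z\max_{K\le k\le N+1-K}|Z_{(k)}-q_k|.$$
From now on, $c$ and $C$ are positive constants that depend only on $d$ and $\kappa$ and may change from line to line.

We have $\kappa^*:=\sup_{h\ne0}|\kappa_h|<1$. Indeed, $\kappa_h\to0$, while $|\kappa_h|=1$ would force $|\kappa_{mh}|=1$ for every integer $m$.

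We use the normal comparison inequality (Berman, 1964; in this form, Piterbarg, 1996, Chapter 1). Let $Z^0$ have independent standard Gaussian coordinates. Suppose that an event $A$ is determined by the indicators $\mathbf 1_{\{y_i>x_l\}}$, for $L$ levels with $|x_l|\ge x\ge0$. Then
$$|\mathrm P(Z\in A)-\mathrm P(Z^0\in A)|\le CL^2B(x), \tag{C.1}$$
where
$$B(x)=\sum_{i\ne i'}|\kappa_{i-i'}|\exp\Big(-\frac{x^2}{1+|\kappa_{i-i'}|}\Big).$$
In our setting,
$$B(x)\le CN^{2-c}e^{-x^2}\qquad(|x|\le z+1). \tag{C.2}$$
To check this, use $\kappa^*/(1+\kappa^*)<1/2$ to choose $b>0$ with $\exp\{x^2\kappa^*/(1+\kappa^*)\}\le N^{1-2b}$. There are at most $3^dN^{1+b}$ pairs within distance $N^{b/d}$, and they contribute at most $CN^{2-b}e^{-x^2}$. For every other pair, $|\kappa_{i-i'}|\le CN^{-\alpha b/d}$ and $x^2|\kappa_{i-i'}|$ is bounded.

**Proposition C.1.** *The following hold uniformly over regions.*

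*(i) For $0<\gamma\le1$ and $1\le K\le N^{1/4}$, we have $\mathrm P(W_K>2\gamma)\le C\gamma^{-3}(K^{-1}+N^{-c})$.*

*(ii) $\mathrm EW_1^3\le C$.*

*(iii) For fixed $K$, jointly over $k\le K$,*
$$z(Z_{(k)}-q_K)\Rightarrow\log(K/\Gamma_k),\qquad -z(Z_{(N+1-k)}+q_K)\Rightarrow\log(K/\Gamma_k'),$$
*where $(\Gamma_k)$ and $(\Gamma'_k)$ are the arrival times of independent unit-rate Poisson processes.*

*Proof.* (i) Let $S(x)=\#\{i:Z_i>x\}$ and $m(x)=N\bar\Phi(x)$. Apply (C.1) to each pair of voxels, then use (C.2) and $e^{-x^2/2}\le Cz\bar\Phi(x)$. This gives
$$\frac{\operatorname{Var}S(x)}{m(x)^2}\le\frac1{m(x)}+CN^{-c}\qquad(-1\le x\le z+1).$$
Put $x_l=q_K-l\gamma/z$. Consider the event that
$$m(x_{l-1})<S(x_l)<m(x_{l+1}) \tag{C.3}$$
for all $l\ge-1$ with $x_l\ge-1/2$. There are at most $Cz^2/\gamma$ such indices.

For $x\ge-1$, the Gaussian hazard rate lies between $\max(x,c)$ and $C(1+|x|)$. If $x_l\ge z/2$, the two bounds in (C.3) therefore differ from $m(x_l)$ by a relative amount at least $c\gamma$, and $m(x_l)\ge cKe^{l\gamma/2}$. If $x_l<z/2$, the relative difference is at least $c\gamma/z$, and $m(x_l)\ge\sqrt N$. Summing Chebyshev's inequality over $l$ bounds the probability that (C.3) fails by $C\gamma^{-3}(K^{-1}+N^{-c})$.

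Suppose that (C.3) holds and $K\le k\le(N+1)/2$. Choose $l\ge0$ with $x_{l+1}<q_k\le x_l$. Since $k-1<m(q_k)<k$, we obtain $S(x_{l-1})<k$ and $S(x_{l+2})>k-1$. Thus $x_{l+2}<Z_{(k)}\le x_{l-1}$, and $z|Z_{(k)}-q_k|\le2\gamma$. Applying the same argument to $-Z$ handles the remaining ranks.

(ii) For $2\le K\le N^{1/4}$, we have $q_K\ge z/2$. The hazard bound gives
$$z(q_1-q_K)\le2\log K,\qquad \mathrm P\big(z(Z_{(1)}-q_1)>2\log K\big)\le1/K.$$
The same bounds hold at the lower end. Together with (i) for $\gamma=1$, they imply
$$\mathrm P(W_1>2+4\log K)\le C(K^{-1}+N^{-c}).$$
Hence $\mathrm E\min(W_1,2+\log N)^3\le C$ and $\mathrm P(W_1>2+\log N)\le CN^{-c}$. Also $W_1\le z(\max_i|Z_i|+z)$, so $\mathrm EW_1^6\le C\log^6N$. The Cauchy–Schwarz inequality controls the remaining tail.

(iii) For $Z^0$, this is the usual Poisson limit of the extreme order statistics, because $N\bar\Phi(q_K+x/z)\to Ke^{-x}$. The joint distribution function involves $2K$ levels of modulus $q_K+O(1/z)$. By (C.1) and (C.2), replacing $Z^0$ by $Z$ changes it by $O(z^2N^{-c})$. ∎

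## Appendix D. Proof of Theorem 1

Take any sequence of regions with $N\to\infty$, and any symmetric representatives $M$ on them. With $q=(q_1,\dots,q_N)$, set
$$V_N=z\{M(Z)-M(q)\}.$$
Symmetry and (2) give $|V_N|\le W_1$, so $(V_N)$ is bounded in $L^3$. Every subsequence therefore has a further subsequence along which $V_N\Rightarrow V$ and $z^2v(M)\to\operatorname{Var}V$. We show that $V$ satisfies the hypothesis of Proposition B.2.

Fix $K$, and let $\xi$ be as in Proposition B.1 with $\theta=K/N$. Let $\bar q_k$ be $q_k$ clipped to $[-q_K,q_K]$. Define
$$\widetilde Z_k=\bar q_k+\xi_{(k)}/z,\qquad H(\xi)=z\{M(\widetilde Z)-M(q)\}.$$
Order statistics are nondecreasing and commute with shifts, so $H$ is a representative.

Jointly over $k\le K$,
$$\xi_{(k)}\Rightarrow\log_+(K/\Gamma_k),\qquad -\xi_{(N+1-k)}\Rightarrow\log_+(K/\Gamma'_k).$$
By Skorokhod's representation, we can couple $Z$, $\xi$, $\Gamma$ and $\Gamma'$ so that these limits and those of Proposition C.1(iii) hold in probability.

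For $k\le K$, we then have $z|Z_{(k)}-\widetilde Z_k|\to\log_+(\Gamma_k/K)$, and similarly at the lower end. For the other ranks,
$$z|Z_{(k)}-\widetilde Z_k|\le W_K+\max\big(|\xi_{(K)}|,|\xi_{(N+1-K)}|\big).$$
Consequently, by (2),
$$|V_N-H(\xi)|\le W_K+|\log(\Gamma_K/K)|+|\log(\Gamma'_K/K)|+o_{\mathrm P}(1).$$

Given $\gamma>0$, Proposition C.1(i) and the law of large numbers let us choose $K$ such that $\mathrm P(|V_N-H(\xi)|>\gamma)\le\gamma$ for all large $N$. For fixed $s$, the condition $(1+e^s)K/N\le1$ also holds eventually. Proposition B.1 then gives
$$\mathrm P(V_N\le x+s+2\gamma)+\gamma\ge\psi_s\big((\mathrm P(V_N\le x)-\gamma)_+\big).$$
Let $N\to\infty$ at a continuity point $x$ of the distribution function $F$ of $V$, and then let $\gamma\downarrow0$. We obtain $F(x+s)\ge\psi_s(F(x))$, which extends to all $x$ by right-continuity. Proposition B.2 now shows that
$$\limsup z^2v(M)\le\pi^2/6.$$

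For $M=\max$, Proposition C.1(iii) with $K=1$ shows that $V$ has the Gumbel law. Hence $z^2v(\max)\to\pi^2/6$. Since $z^2=2\log N$ and the sequences were arbitrary, the first assertion follows, with the stated uniformity.

Finally, suppose that $M$ ignores the $K_N$ extreme values at each end. Replace these values by the nearest retained ones, both in $Z$ and in $q$. Then (2) gives $|V_N|\le W_K$ for each fixed $K$ and all large $N$. By Proposition C.1(i) and (ii), $V_N\to0$ in $L^2$. ∎

## Appendix E. Proofs of Theorems 2 and 3

For $|t|\le1$, let $Z^t=tZ+\sqrt{1-t^2}\,Z'$, where $Z'$ is an independent copy of $Z$. Write $\kappa_{ii'}$ for the correlations of $Z$, and define
$$\varphi(t)=\sum_{i,i'}\kappa_{ii'}\,\mathrm E[\partial_iM(Z)\,\partial_{i'}M(Z^t)].$$
Write $M(Z)=f(g)$, where $Z$ is a linear image of a standard Gaussian vector $g$. Then $\varphi(t)=\mathrm E\langle\nabla f(g),\nabla f(g^t)\rangle$. The Hermite expansion gives the standard identities (see Chatterjee, 2014)
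$$v(M)=\int_0^1\varphi(t)\,dt,\qquad \varphi(t)=\sum_{k\ge0}a_kt^k, \tag{E.1}$$
with $a_k\ge0$, $a_0=\bar\kappa_w$ and $\sum_ka_k=\varphi(1)\le1$.

### E.1. Proof of Theorem 2

We use Borell's inequality (Borell, 1985; for $[0,1]$-valued functions, see Mossel et al., 2010). If $h$ takes values in $[0,1]$ and $\mathrm Eh(g)=\bar\Phi(x)$, then for $0\le t\le1$,
$$\mathrm E[h(g)h(g^t)]\le\mathrm P(U>x,\ U^t>x),$$
where $U$ is a standard Gaussian variable. By the variance identity above, the right side integrates over $[0,1]$ to $\operatorname{Var}(U-x)_+$. For $x>0$, the overshoot above $x$ is stochastically smaller than an exponential variable of rate $x$. Thus
$$\int_0^1\mathrm E[h(g)h(g^t)]\,dt\le\frac{2\,\mathrm Eh}{x^2}\qquad(x>0). \tag{E.2}$$
The left side is also always at most $\mathrm Eh$.

Partition $\mathbb Z^d$ into cubes $E$ of side $L$, with a uniformly random offset. Two voxels at distance at most $\sqrt L$ are separated with probability at most $d/\sqrt L$. More distant voxels have correlation at most $CL^{-\alpha/2}$. Therefore
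$$\kappa_{ii'}\le\mathrm P(i,i'\text{ lie in the same cube})+\zeta_L,\qquad \zeta_L=dL^{-1/2}+CL^{-\alpha/2}.$$
Put $h_E=\sum_{i\in E\cap\mathcal R}\partial_iM$, which takes values in $[0,1]$, and let $w_E=\mathrm Eh_E(Z)$. Since the partial derivatives are nonnegative and sum to one,
$$v(M)\le\zeta_L+\mathrm E_{\rm offset}\sum_E\int_0^1\mathrm E[h_E(Z)h_E(Z^t)]\,dt.$$

Write $n=n(M)$. By the Cauchy–Schwarz inequality, $\sum_Ew_E^2\le L^d/n$. The cubes with $w_E>L^{d+1}/n$ therefore have total weight at most $1/L$. Applying (E.2) to the other cubes gives, whenever $L^{d+1}/n<1/2$,
$$v(M)\le\zeta_L+\frac1L+\frac{2}{\{\bar\Phi^{-1}(L^{d+1}/n)\}^2}.$$
Take $L=\lceil(\log n)^{\max(4,4/\alpha)}\rceil$. The first two terms are $O(\log^{-2}n)$, and the last is asymptotic to $1/\log n$. ∎

### E.2. Proof of Theorem 3

The lower bound follows from (E.1). For the upper bound, we examine $\varphi$ at negative $t$.

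Since $\kappa_{ii'}\ge0$ and $\partial_iM\ge0$, we have $\varphi\ge0$ on $(-1,1)$. If $M$ is smooth with bounded second derivatives, the Hermite expansion also gives
$$\varphi'(t)=\mathrm E\operatorname{tr}\{\nabla^2f(g)\,\nabla^2f(g^t)\}\ge0,$$
because both Hessians are positive semidefinite. Mollifying a general $M$ produces convex representatives of this kind, whose gradients converge boundedly and almost everywhere. So $\varphi$ is nondecreasing on $(-1,1)$ in every case. In particular,
$$0\le\varphi(t)\le\varphi(0)=\bar\kappa_w\qquad(-1<t\le0).$$

By (E.1), $\varphi$ extends holomorphically to the unit disc, with $|\varphi|\le1$. The two-constants theorem (Ransford, 1995, Section 4.3), applied to the disc slit along $(-1,0]$, gives
$$\varphi(t)\le\bar\kappa_w^{\,\chi(t)}\qquad(0<t<1),$$
where $\chi(t)$ is the harmonic measure of the slit seen from $t$. The square root maps the slit disc onto a half-disc, which yields
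$$\chi(t)=1-\frac4\pi\arctan\sqrt t\ \ge\ \frac2\pi(1-\sqrt t)\ \ge\ \frac{1-t}\pi.$$
Therefore
$$v(M)\le\int_0^1\bar\kappa_w^{\,(1-t)/\pi}\,dt\le\frac\pi{\log(1/\bar\kappa_w)}.\qquad∎$$
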